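# How many measurements do thresholding and feedback need for a random sparse signal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Null space tuning with hard thresholding and feedback (NST+HT+FB) is usually tested on Gaussian sparse vectors. We determine its recovery threshold for such vectors, with an $n\times N$ Gaussian matrix and sparsity $s$ in a polynomial range. For $s=N^a$ with $2/9<a<10/27$, the threshold is $n\asymp N^{2/3}$, independently of $s$. Just below it the algorithm misses exactly the $K$ smallest entries, where
$$K\sim\frac{\Gamma(1/6)^2}{6\,\Gamma(2/3)^2}\,R\log^2R,\qquad R=N^2/n^3 .$$
The same behavior holds when the amplitude density is of order $t^{\beta-1}$ near zero with $\beta<2$. For $\beta>2$ the threshold is larger by a power of $N$. The proof represents the wrong indices as Brownian particles that are deleted near the origin.

## 1. Introduction

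Compressed sensing asks for an $s$-sparse vector $x\in\mathbb R^N$ from $n\ll N$ equations
$$Ax=b .$$
For Gaussian matrices, $O(s\log N)$ equations suffice for convex relaxation [4], greedy pursuit [17] and iterative thresholding [1, 7].

Li, Liu and Mi [11] proposed algorithms that alternate a sparse approximation with the orthogonal projection onto $\{Ax=b\}$. Their core algorithm, NST+HT+FB, recovers $x$ in finitely many steps if $\delta_{2s}+\sqrt2\gamma_{3s}<1$. Here $\delta_s$ and $\gamma_s$ are the restricted isometry constants of $A$ and $(AA^*)^{-1/2}A$. Han, Li, Song and Wang [9] weakened the condition to $\delta_{2s}^2+2\gamma_{3s}^2<1$, and under it bounded the number of steps for Gaussian sparse vectors. See also [8]. The version without feedback is analyzed in [10, 13].

A trace computation gives $\gamma_{3s}\ge1-n/N$, so both conditions require $n>0.29N$. They leave open what the algorithm does on its own test signals when $n\ll N$.

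The closest average-case work is that of Cartis and Thompson [5]. They treat iterative hard thresholding with $n\asymp N$ by excluding all spurious fixed points. Schnass [14] treats orthogonal matching pursuit and asks for similar results on thresholding pursuits. Near the threshold found here spurious fixed points exist (Remark 13), so the trajectory itself must be followed.

In this article we follow it to the end. For Gaussian amplitudes and $s$ between about $n^{1/3}$ and $n^{5/9}$, recovery is exact if $n/N^{2/3}\to\infty$ and fails if $n/N^{2/3}\to0$. We also find the asymptotic number of missed entries, and a critical exponent for the amplitude law.

Several ingredients have precedents. Fletcher and Rangan [6] use Brownian motion to study orthogonal matching pursuit. Conditioning a matrix on the past of an iteration is the method of Bolthausen [2]. Product martingales for Brownian particles go back to McKean [12], and Tang and Tsai [16] use heat kernels to bound every strategy for controlling absorbed particles.

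Section 2 describes the model. Section 3 studies the first thresholding and a single iteration. Section 4 reduces the algorithm to a deletion process. The main results, Theorems 11 and 12, are proved in Section 5.

## 2. NST+HT+FB on random sparse vectors

Write $a_i$ for the columns of $A$, and put $W=AA^*$. As in [11], the start is $x^0=A^*W^{-1}b$, and $T_t$ indexes the $s$ largest magnitudes in $x^t$. Since $Ax^t=b$, the feedback step is a least squares fit:
$$\text{(NST+HT+FB)}\qquad u^t_{T_t}=A_{T_t}^\dagger b,\quad u^t_{T_t^c}=0,\quad x^{t+1}=u^t+A^*W^{-1}(b-Au^t).$$

Let $A$ have i.i.d. centered Gaussian entries. Let $x$ be independent of $A$, with support $S$ of size $s$. Its nonzero entries are i.i.d. from a fixed law with finite variance. Their magnitudes have a density asymptotic to a positive multiple of $t^{\beta-1}$ as $t\downarrow0$, where $\beta>0$. Gaussian sparse vectors have $\beta=1$. Put
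$$R=N^2/n^3,\qquad \mu=s(s/n)^{\beta/2},\qquad p=1+2/\beta .$$
Throughout, $n\to\infty$ and, for a fixed $0<\epsilon<1/20$,
$$n^{1+\epsilon}\le N\le n^{1/\epsilon},\qquad n^\epsilon\le\mu\le n^{1/3-\epsilon}.\tag{1}$$
In particular $s\le n^{1-c}$. For $\beta=1$, (1) holds with some $\epsilon$ when $n=N^{2/3+o(1)}$ and $s=N^a$, $2/9<a<10/27$.

We shall see that $T_t$ is eventually constant with probability tending to one (w.h.p.). Let $K$ be the number of indices of $S$ missing from the final set. Exact recovery means $K=0$.

**Notation.** Let $D$ index the $m=\lceil\mu(\log n)^{2+\beta/2}\rceil$ smallest magnitudes on $S$, and put
$$B=S\setminus D,\quad n'=n-|B|,\quad N'=N-|B|,\quad\alpha=n'/N',\quad\omega=\alpha\sqrt{n'}\sim R^{-1/2}.$$
Rescaling $A$ or $x$ does not change the sets $T_t$. We give the entries of $A$ variance $1/n'$, and scale $x$ so that $s\Pr(|x_j|\le t)\sim t^\beta$ for $t^\beta=o(s)$.

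The notation $f\prec g$, or $f=O_\prec(g)$, means that $|f|\le(\log n)^Cg$ w.h.p., simultaneously for all indices concerned. Constants may depend on $\epsilon$, the amplitude law and a fixed small parameter $\delta$. The letter $L$ denotes an arbitrary sequence with $L\to\infty$ and $L\le\log n$, to be chosen in Section 5. Asymptotic relations are uniform over the stated ranges.

We use Chernoff bounds and two standard estimates [15]. The singular values of a standard Gaussian $d\times k$ matrix, $k\le d$, lie within $\sqrt k+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$. For a Haar orthogonal matrix $O$ of dimension $d\ge n$ and fixed $v,v',H$,
$$\langle v,Ov'\rangle\prec\frac{\|v\|\|v'\|}{\sqrt d},\qquad (O^*HO)_{il}=\delta_{il}\frac{\operatorname{tr}H}{d}+O_\prec\Big(\frac{\|H\|_F}{d}\Big),\tag{2}$$
with failure probability below every power of $n$. The second bound follows from the Hanson–Wright inequality and polarization.

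### A point of view from Brownian motion

This paragraph is only a guide to the proof. Suppose $k$ entries are missed, the largest of size $y$. The tuning step gives that entry the value $\alpha y$, while the $k$ wrong indices carry coefficients of order $y\sqrt{k/n}$. So a wrong index is expelled only if its normalized coefficient lies in a window of width about $\omega/\sqrt k$. About $\omega\sqrt k$ coefficients do, and exchanging them moves all the others. The process can therefore continue until $k$ is roughly $R$, provided the deletions have not emptied the neighborhood of zero. The exponent $\beta$ decides whether they have.

## 3. The first thresholding and a single iteration

Put $M_0=S\setminus T_0$, $F_0=T_0\setminus S$ and $k_0=|M_0|=|F_0|$. Relabel $M_0$ as $[k_0]=\{1,\dots,k_0\}$ so that $y_l=|x_l|$ increases, and put $y_0=0$. Write $V_M=\|x_M\|^2$ and $V_l=V_{[l]}$. For $l>k_0$, including $l=\infty$, we use the convention $[l]=D$.

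The algorithm finds the missed entries almost in decreasing order. The next definition allows for the deviations.

**Definition 1.** Put $k_1=\lceil n^{\epsilon/5}\rceil$, $\Delta_l=\lceil\sqrt{l/k_1}\,\rceil$ and
$$l^-=l-\Delta_l,\qquad k^+=\max\{r\le k_0:r^-<k\}.$$
A nonempty set $M\subset[k_0]$ is *regular* if $[r^-]\subset M$ for $r=\max M$.

The map $l\mapsto l^-$ is nondecreasing and takes each value at most twice. A regular set of size $k$ satisfies $[k^-]\subset M\subset[k^+]$, and $k^+\le k+2\Delta_k$. So there are at most $8^{\Delta_k}$ such sets. For $k<k_1$ the only one is $[k]$.

**Lemma 2.** *W.h.p. the following hold.*

1. *$x^0=\nu(x+\sigma\xi)$, where $\xi$ is a standard Gaussian vector independent of $x$, $\nu\sim\alpha$, and $\sigma\asymp\mu^{1/\beta}$.*
2. *$k_0\asymp\mu(\log n)^{\beta/2}$ and $M_0\subset D$. Every $j\in S\cap T_0$ has $|x_j|\ge ck_0^{1/\beta}$.*
3. *$l^{1/\beta}\prec y_l\prec l^{1/\beta}$ for $1\le l\le k_0$. For $L/2\le l\le k_0$,*
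$$(1-o(1))l^{1/\beta}\le y_l\le Cl^{1/\beta},\qquad V_l\sim l^p/p,$$
*and $y_l\sim l^{1/\beta}$ if also $l\le k_0/2$.*
4. *$y_l-y_{l^-}\ge n^{\epsilon-1/2}\,l\,y_l$ for $1\le l\le k_0$.*

*Proof.* The vector $x^0$ is the projection of $x$ onto a uniformly random $n$-dimensional subspace. It equals $\nu_0x$, with $\nu_0\sim\alpha$, plus a vector of length $\sqrt{\nu_0(1-\nu_0)}\|x\|$ whose direction is uniform in $x^\perp$. Adding two independent auxiliary scalars, we can write this direction as the normalized projection of a standard Gaussian $\xi$. This gives item 1, with $\sigma\sim\|x\|/\sqrt n$.

Let $\tau$ be the $s$th largest magnitude in $x+\sigma\xi$. We have $\|\xi\|_\infty\le2\sqrt{\log N}$, and some $j\in S$ has $|x_j|\le\sigma$. Hence $\tau\le3\sigma\sqrt{\log N}$. Missed entries therefore have size at most $5\sigma\sqrt{\log N}$. Only $o(m)$ entries on $S$ are this small, so $M_0\subset D$.

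More than $m$ indices outside $S$ have $|\xi_i|\ge\sqrt{\log n}$, and at most $m$ are selected. Thus $\tau\ge\sigma\sqrt{\log n}$. Since $\|\xi_D\|_\infty\le0.9\sqrt{\log n}$, every $j\in S\cap T_0$ has $|x_j|\ge\tau/10$.

Uniformly for $\sqrt L\le t^\beta\le m$, there are $\sim t^\beta$ indices $j\in S$ with $|x_j|\le t$, and only $o(t^\beta)$ of them have $|\xi_j|>(\log n)^{1/4}$. This follows from Chernoff bounds on a geometric grid. For the other indices $\sigma|\xi_j|=o(\tau)$. Hence
$$\#\{j\in M_0:|x_j|\le t\}\sim\min(t,\tau)^\beta .$$
Together with $1/\log n\le y_1\le y_{k_0}\le C\tau$, this proves items 2 and 3.

For item 4, first let $l\le k_1^2$. The expected number of pairs of magnitudes below $Ck_1^{2/\beta}$ at relative distance at most $n^{\epsilon-1/2}k_1^2$ is $O(n^{\epsilon-1/2}k_1^6)=o(1)$. Now let $l>k_1^2$. Every interval below $Cl^{1/\beta}$ of relative length $n^{\epsilon-1/2}l$ contains
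$$\prec1+n^{\epsilon-1/2}l^2\prec1+n^{-\epsilon/2}\sqrt l$$
magnitudes. This is smaller than $\Delta_l$ by a power of $n$. ∎

Items 2 and 3 give $V_\infty\ge cm\,y_{k_0}^2$. Consequently
$$k_0V_M/V_\infty\le C|M|/\log^2n\qquad(M\subset[k_0]).\tag{3}$$

Let $\Pi$ project onto the orthogonal complement of the range of $A_B$, and put $G=A^*\Pi A$. Given $x$ and $A_B$, the matrix $\Pi A_{B^c}$ is Gaussian of size $n'\times N'$. The singular value bound and a union bound give
$$\|G_{JJ}-I\|\prec\sqrt{|J|/n}\quad(J\subset B^c,\ |J|\le2m),\qquad\|\alpha W-I\|\le C\sqrt\alpha .\tag{4}$$

**Lemma 3.** *Let $T\supset B$ have size $s$. Put $M=S\setminus T$, $F=T\setminus S$, $k=|M|$ and $y=\|x_M\|_\infty$. Uniformly in $T$, the iterate $x^+$ computed from $T$ satisfies*
$$
\begin{aligned}
x_i^+&=x_i+O_\prec(ky/\sqrt n)&&(i\in T),\\
x_i^+&=\alpha\big(x_i+O_\prec(ky/\sqrt n)\big)&&(i\notin T),\\
x_i^+&=(Gx_M)_i+O_\prec\big((1+\omega)m^{3/2}y/n\big)&&(i\in F).
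\end{aligned}
$$

*Proof.* Put $H=\alpha^{-1}A^*W^{-1}\Pi A$. Given $x$, its law is invariant under conjugation by orthogonal maps of $\mathbb R^{B^c}$. Since $\Pi A_{B^c}A_{B^c}^*=\Pi W$, its block on $B^c$ has trace $N'$. By (4), $\|H\|_F\le C\sqrt n/\alpha$ and its rows have norm at most $C/\sqrt\alpha$. So (2) gives
$$H_{il}-\delta_{il}\prec n^{-1/2}\qquad(\text{all } i,\ l\notin B).$$
The entries of $A_B^\dagger A_{B^c}$ are conditionally Gaussian, and are also $\prec n^{-1/2}$.

Let $u$ be the least squares fit on $T$. Put $J=T\setminus B$, $z=G_{JJ}^{-1}G_{JM}x_M$ and $d=x_M-z$. The normal equations give
$$(x-u)_{B^c}=d,\qquad(x-u)_B=-A_B^\dagger Ad,\qquad x^+=u+\alpha Hd .$$
By (4), $\|z\|\prec\sqrt{mk/n}\,y$ and $\|z-G_{JM}x_M\|\prec m\sqrt k\,y/n$. Hence $\|d\|_1\le2ky$ and $\|z\|_\infty\prec ky/\sqrt n$. Substitution gives the three estimates. ∎

When few entries are missed, a large one is captured in every step. Arguments of this type appear in [3, 9].

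**Lemma 4.** *Let $\Lambda$ be a sufficiently large power of $\log n$. W.h.p., if $k\le\min(m,\omega^2/\Lambda)$ and $S\setminus T_t$ lies among the $k$ smallest entries on $S$, then the algorithm recovers $x$ in finitely many steps.*

*Proof.* Use the notation of Lemma 3 with $T=T_t\ne S$. By (4), $\|(Gx_M)_F\|\prec|M|y/\sqrt n$. So some $i\in F$ has $(Gx_M)_i\prec y\sqrt{k/n}$, and then $x_i^+=o(\alpha y)$. The largest entry of $x^+$ outside $T$ therefore enters $T_{t+1}$. Its index $j$ has $|x_j|\ge y/2$.

No index of $T$ with $|x_i|\ge y/2$ leaves. So the hypothesis persists, and $S\cap T_t$ increases strictly in the lexicographic order that lists larger magnitudes first. Eventually $T_t=S$. ∎

## 4. Null space tuning as a deletion process

The next lemma constructs independent Brownian motions $Y_i$, $i\in F_0$, observed at the times $1/V_l$. Time advances as $l$ decreases. We work on the event of Lemma 2.

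**Lemma 5.** *On an enlarged probability space there are $\sigma$-fields $\mathcal G_\infty\subset\mathcal G_{k_0}\subset\dots\subset\mathcal G_0$, with $\mathcal G_l=\mathcal G_\infty$ for $l>k_0$, and variables $Y_i(M)$, for $i\in F_0$ and $\emptyset\ne M\subset D$, with the following properties. Write $Y_i(l)=Y_i([l])$.*

1. *$x,T_0,b,W$ are $\mathcal G_\infty$-measurable. The $Y_i(l)$ and the columns indexed by $(S\cup F_0)\setminus[l]$ are $\mathcal G_l$-measurable.*
2. *If $M\subset[l]$, then given $\mathcal G_l$ the $Y_i(M)$ are independent Gaussians with means $Y_i(l)$ and variance $1/V_M-1/V_l$.*
3. *W.h.p. $V_\infty Y_i(\infty)^2\le C\log n$ for all $i$. Moreover, for every regular $M$ of size $k$, every $F\subset F_0$ of size $k$ and every $i\in F$, the iterate computed from $(S\setminus M)\cup F$ satisfies*
$$|\sqrt{n'}x_i^+-V_MY_i(M)|\le(1+\omega)n^{-\epsilon}y_k,\tag{5}$$
$$V_MY_i(M)-V_kY_i(k)\prec|M\triangle[k]|\,y_k.\tag{6}$$

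*Proof.* Put $\eta=\sqrt\alpha+m/\sqrt n$.

*The rotation.* Let $E_0=\mathbb R^{B\cup F_0}\oplus\mathbb Rx_D$. Let $f$ be the normalized projection of $\xi$ onto $E_0^\perp$, and put $E=E_0\oplus\mathbb Rf$. Denote the projections onto $E$ and $E^\perp$ by $P_E$ and $P$.

The space $E$ contains $x$ and $x^0$. Multiplying $A$ on the right by an orthogonal map that fixes these two vectors leaves $x^0$ unchanged. So, given $(x,x^0,\xi)$, we may write $A=A'O$. Here $A'$ has the conditional law of $A$, and $O$ is independent of it, equal to the identity on $E$ and Haar on $E^\perp$. Let $\mathcal G_\infty=\sigma(x,x^0,\xi,A')$. It determines $W$ and $AP_E$.

From $Ax^0=Ax$ we get $\Pi A\xi=\frac{1-\nu}{\nu\sigma}\Pi Ax_D$, and $\|x_D\|\prec\sigma\sqrt m$. The projection of $\xi$ onto $E_0^\perp$ has norm $\sim\sqrt N$. Its projection onto $E_0$ is mapped by $\Pi A$ to a vector of norm $\prec\sqrt m$, by (4). Hence
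$$\|f_D\|\prec\sqrt{m/N},\qquad\|\Pi Af\|\prec\sqrt{m/(\alpha n)}.\tag{7}$$

For $i\in F_0$ put $g_i=\sqrt\alpha\,PA'^*\Pi a_i$. The Gram matrix of these vectors is
$$\alpha A_{F_0}^*\Pi(W-AP_EA^*)\Pi A_{F_0}=I+O_\prec(\eta)$$
in operator norm, by (4) and (7). Polar decomposition gives $\mathcal G_\infty$-measurable orthonormal vectors $\hat g_i\in E^\perp$ with $\|g_i-\hat g_i\|\prec\eta$.

*The filtration.* Put
$$U=\{v\in\mathbb R^D:v\perp x_D\},\qquad U_l=\{v\in U:v_{[l]}\in\mathbb Rx_{[l]}\}.$$
These spaces grow as $l$ decreases. For $v\in U$ we have $Pv=v-\langle v,f\rangle f$. Take an orthonormal basis of $U$ whose initial segments span the $U_l$, apply $P$, and orthonormalize in order. This gives an isometry $\iota:U\to E^\perp$ with $\iota U_l=PU_l$. By (7), $\|\iota v-Pv\|\prec\eta\|v\|$.

Complete the new basis to an orthonormal basis of $E^\perp$. In it, realize $O$ by the QR factorization $\Xi=O\Theta$ of a standard Gaussian square matrix. The triangular factor $\Theta$ is independent of $O$. It has standard Gaussian entries above the diagonal and $\chi$-distributed diagonal entries. So its leading block of size $m-1$ is within $O_\prec(m)$ of $\sqrt{N'}I$ in Frobenius norm.

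Let $\mathcal G_l$ be generated by $\mathcal G_\infty$ and the restriction of $\Xi$ to $\iota U_l$. It determines $O$ on $PU_l$, hence $A$ on $E+U_l$. This space contains the coordinate vectors listed in item 1.

Define linear functionals $Z_i$ on $\mathbb R^D$ by
$$Z_ix_D=\sqrt{n'}(Gx_D)_i,\qquad Z_iv=\langle\hat g_i,\Xi\iota v\rangle\quad(v\in U),$$
and put $Y_i(M)=Z_ix_M/V_M$. Since $x_{[l]}/V_l-x_D/V_\infty\in U_l$, item 1 follows. For $M\subset[l]$, the vector $x_M/V_M-x_{[l]}/V_l$ lies in $U$, is orthogonal to $U_l$, and has squared norm $1/V_M-1/V_l$. This proves item 2.

*The errors.* For $v\in U$,
$$\sqrt{n'}(Gv)_i=\sqrt{n'}\langle v,f\rangle\langle a_i,\Pi Af\rangle+\langle g_i,O\sqrt{N'}Pv\rangle,\qquad Z_iv=\langle\hat g_i,O\Theta\iota v\rangle .$$
The term containing $f$ is $\prec\eta\|v\|$ by (7). Also $\|\sqrt{N'}Pv-\Theta\iota v\|\prec\eta\sqrt N\|v\|$. Apply (2) given $\mathcal G_\infty$ and $\Theta$. Since components along $x_D$ cause no error,
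$$\sqrt{n'}(Gv)_i-Z_iv\prec\eta\|v\|$$
for all the vectors $v=x_{[l]}$ and all the coordinate vectors $v=e_l$, $l\le k_0$. In particular $Z_ie_l\prec1$, which gives (6).

Write a regular $x_M$ as $x_{[k]}$ plus at most $3\Delta_k$ coordinate terms. Its error is
$$\prec\eta\sqrt m\,y_k\prec\big(\sqrt\omega\,n^{-1/12}+n^{-3\epsilon/2}\big)y_k .$$
With Lemma 3 this gives (5). Finally, for each $i\notin S$, the variable $(Gx_D)_i$ is centered Gaussian given $x$ and $A_S$, with variance $\sim V_\infty/n'$. A union bound controls $Y_i(\infty)$. ∎

**Definition 6.** The *deletion process* starts from $(F,M)=(F_0,M_0)$. Its *count* is $|F|=|M|$. An iteration computes $x^+$ from $(S\setminus M)\cup F$. With this $x^+$ fixed, it repeats the following comparison.

> Put $r=\max M$. Take $i\in F$ with smallest $|x_i^+|$ and $i'\in M\setminus[r^-]$ with largest $|x_{i'}^+|$. If $|x_i^+|<|x_{i'}^+|$, delete $i$ from $F$ and $i'$ from $M$. Otherwise end the iteration.

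A count at which an iteration starts is a *stage*. The process halts when the count is zero or an iteration deletes nothing. Its final count is $\tilde K$.

The set $M$ remains regular. Let $i_l$ be the index deleted from $F$ at count $l$. After the process halts, define $i_{\tilde K},\dots,i_1$ by removing the remaining indices in order of their labels. Put $F^{(l)}=\{i_1,\dots,i_l\}$, and $F^{(l)}=F_0$ for $l>k_0$.

A comparison at count $l$ uses only $W$, $b$ and columns in $(S\cup F_0)\setminus[l^-]$. Therefore $i_l$, and whether $l$ is a stage, are $\mathcal G_{l^-}$-measurable. The set $F^{(l)}$ is $\mathcal G_{(l+1)^-}$-measurable.

**Lemma 7.** *Let $L\le j\le k_0$. Given $\mathcal G_{(2j)^-}$, the variables $\sqrt{V_j}Y_i(j)$, $i\in F^{(2j)}$, are independent with densities at most $1$. W.h.p., for all such $j$ and all $w>0$,*
$$\#\{i\in F^{(2j)}:\sqrt{V_j}|Y_i(j)|\le w\}\le C(wj+\log j),\tag{8}$$
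*and for all $i\in F^{(2j)}$ and $j/2\le l\le j$,*
$$V_j(Y_i(l)-Y_i(j))^2\le C(j-l)(\log j)/j.\tag{9}$$

*Proof.* The set $F^{(2j)}$ is determined by the conditioning. Since $V_{(2j)^-}\ge\frac32V_j$, the conditional variances are at least $1/3$, which gives the density bound. Chernoff bounds for dyadic $w\in[1/j,1]$ give (8). Gaussian tails give (9), because $V_j(1/V_l-1/V_j)\le C(j-l)/j$. For large $C$ the failure probability is $O(j^{-2})$ for each $j$. ∎

At a stage $j\ge L$, (5) and (6) give, for $i\in F^{(j)}$,
$$\big|\sqrt{n'/V_j}\,x_i^+-\sqrt{V_j}\,Y_i(j)\big|\le\zeta_j:=C(1+\omega)n^{-\epsilon}j^{-1/2}+k_1^{-1/3}\mathbf 1_{j\ge k_1}.\tag{10}$$

**Proposition 8.** *W.h.p. the sets $T_t$ are eventually constant. Moreover $K=\tilde K$ if $\tilde K\ge\omega^2/\Lambda^2$, and $K=0$ otherwise.*

*Proof.* Consider an iteration starting at a stage $j\ge\omega^2/\Lambda^2$, with support $T$. We claim that every count $l\ge1$ reached in it satisfies $j\prec l$. This is trivial for $j<L$.

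For $j\ge L$ we have $\zeta_j=o(1)$. By (8) and (10), fewer than $j/2$ wrong indices have $|x_i^+|\le c\sqrt{V_j/n}$. By Lemma 3, a deletion at a count $l\le j/2$ therefore requires
$$y_{l^+}+O_\prec(jy_j/\sqrt n)\ge c\sqrt{V_j}/\omega\ge cy_j/\Lambda .$$
So $y_j\prec y_{l^+}$, and Lemma 2 proves the claim.

The algorithm obtains its next support by exchanging the smallest remaining member of $T$ for the largest remaining nonmember, as long as the latter is larger in $|x^+|$. Every $i\in S\cap T$ has $y_j\prec|x_i|$. By Lemma 3 it exceeds every nonmember, so it stays.

At count $l$, the errors in $x^+/\alpha$ outside $T$ are $\prec ly_l/\sqrt n$, by the claim. By item 4 of Lemma 2, the index $r=\max M$ then beats all of $[r^-]$ and every index outside $S\cup T$. Thus the algorithm makes exactly the exchanges of Definition 6.

Suppose finally that a stage $1\le j<\omega^2/\Lambda^2$ is reached. By Lemma 2, the missed entries lie among the $k$ smallest for some $k\le m$ with $k\prec j$. For $\Lambda$ large enough, Lemma 4 applies. ∎

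Let $\mathcal N_k$ be the event that
$$V_{l^-}Y_{i_l}(l^-)^2\le1/\log k\qquad\text{for all }k<l\le k_0 .$$

**Lemma 9.** *W.h.p. the following holds for every $k\ge L$ with $\omega\le k^{1/2-\delta}$. An iteration at a stage $j\ge k$ deletes only indices with*
$$\sqrt{V_j}|Y_i(j)|\le w_j:=C\omega/\sqrt j+\zeta_j .$$
*It deletes at most $C(w_jj+\log j)=o(j)$ indices. If $\tilde K\le k$, then $\mathcal N_k$ holds.*

*Proof.* A deleted index has $|x_i^+|\le2\alpha y_{j^+}$. So (10) and (8) give the first two claims, with $w_j\le Cj^{-c}$. If $i_l$ is deleted at stage $j$, then $j-l^-\le Cj^{1-c}$. Now (9) gives $V_{l^-}Y_{i_l}(l^-)^2\le Cj^{-c}\log j$. ∎

## 5. Convergence and stagnation

The density of particles left at the origin is governed by the decreasing function
$$\kappa(t)=1-\int_1^t\big((1-v^{-p})^{-1/2}-1\big)\,dv .$$
Substituting $z=v^{-p}$ gives a beta integral, and
$$\kappa(\infty)=\frac{\sqrt\pi\,\Gamma(1-1/p)}{\Gamma(1/2-1/p)}.\tag{11}$$
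This is positive for $\beta<2$ and negative for $\beta>2$.

The next lemma is the main estimate. For $\theta<0$ it uses nothing about the deletion rule except its measurability.

**Lemma 10.** *Condition on $\mathcal G_\infty$, assuming Lemma 2 and the bound on $Y_i(\infty)$ in Lemma 5. Fix a regular set $M$ of size $k\ge L$, and let $k'$ be the least integer with $(k')^->k^+$. Let $w>0$ and $\theta>-1$ satisfy $(1+|\theta|)w\sqrt k=o(1)$. Put*
$$X=\#\{i\in F^{(k')}:\sqrt{V_M}|Y_i(M)|\le w\}.$$
*Then*
$$\log\mathbb E\big[(1+\theta)^X\mathbf 1_{\mathcal N}\big]\le\theta\sqrt{2/\pi}\;wk\,\big(\kappa(k_0/k)+o(1)\big),\tag{12}$$
*where $\mathcal N$ is the sure event if $\theta<0$, and $\mathcal N=\mathcal N_{k'}$ if $\theta>0$.*

*Proof.* For $l>k^+$ put
$$h_i(l)=\Pr\big(\sqrt{V_M}|Y_i(M)|\le w\mid\mathcal G_l\big).$$
As $l$ decreases these are martingales, and their steps are conditionally independent over $i$. For $k'<l\le k_0$, freeze the martingale of $i_l$ at level $l^-$, where its identity is known. The product of all the factors $1+\theta h_i$, frozen or not, is a martingale. Hence
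$$\mathbb E\Big[(1+\theta)^X\prod_{l=k'+1}^{k_0}\big(1+\theta h_{i_l}(l^-)\big)\Big]=\prod_{i\in F_0}\big(1+\theta h_i(\infty)\big).\tag{13}$$

Let $q\sim\sqrt{2/\pi}\,w$ be the standard Gaussian measure of $[-w,w]$, and put $\rho=V_M/V_l$. Integrating the Gaussian density gives
$$\frac q{\sqrt{1-\rho}}\exp\Big(-\frac{\rho\,(w^2+V_lY_i(l)^2)}{2(1-\rho)}\Big)\le h_i(l)\le\frac q{\sqrt{1-\rho}}.\tag{14}$$
If $l=k^++a\le k_0$, then $V_l-V_M\ge aV_M/k$, so
$$1-\rho\ge a/(k+a).\tag{15}$$
At level $\infty$ we have $\rho=o(1)$. Thus $\theta h=o(1)$ for all values $h$ that occur, and
$$\log\frac{1+\theta h}{1+\theta q}=(1+o(1))\,\theta\,(h-q).$$

By (3) and (14), $\sum_i|h_i(\infty)-q|=o(qk)$. So the right side of (13) is $(1+\theta q)^{k_0}e^{o(|\theta|qk)}$.

Now bound the frozen factors from below. For $\theta<0$ use the upper bound in (14). For $\theta>0$ use the lower bound, in which $w^2+V_{l^-}Y_{i_l}(l^-)^2=o(1)$ on $\mathcal N$. In both cases, on $\mathcal N$,
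$$\sum_{l=k'+1}^{k_0}\log\frac{1+\theta h_{i_l}(l^-)}{1+\theta q}\ge\theta qk\big(1-\kappa(k_0/k)+o(1)\big).$$
To justify the passage to the integral, fix a small $t>0$. The terms with $l\le(1+t)k$ contribute $O(\sqrt t\,|\theta|qk)$, by (15). Those with $l\ge k/t$ contribute $O(t^{p-1}|\theta|qk)$. In the remaining terms $\rho\sim(k/l)^p$ uniformly, and they form a Riemann sum.

Substitute both estimates in (13). There remain $|F^{(k')}|\sim k$ factors $1+\theta q$, and (12) follows. ∎

**Theorem 11.** *Assume (1) and $0<\beta<2$.*

*(a) If $R\to0$, then w.h.p. NST+HT+FB recovers $x$ in finitely many steps.*

*(b) If $R\to\infty$, then $K\to\infty$ in probability.*

*(c) If $R\to\infty$ and $R\le n^{\epsilon/6}$, then w.h.p. the missed entries are the $K$ smallest nonzero entries of $x$, and in probability*
$$\frac K{R\log^2R}\longrightarrow C_\beta=\frac{\Gamma(1/2-1/p)^2}{2p\,\Gamma(1-1/p)^2}.$$

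*For Gaussian sparse vectors $p=3$ and $C_1=2.816\ldots$.*

*Proof.* Put $\lambda=\kappa(\infty)\sqrt{2p/\pi}=C_\beta^{-1/2}$, and fix $0<\delta<1/10$. Let $\Omega$ be the intersection of the high probability events above. We use $\Omega$ only to deduce one event from another, and do not condition on it.

*An upper bound for halting.* Assume $R\le n^{\epsilon/6}$. Suppose the deletion process halts at $k\ge1$ with missed set $M$. By Lemma 3 and (5), on $\Omega$ the last comparison gives
$$V_M|Y_i(M)|\ge(1-o(1))\,\omega y_k\qquad(i\in F^{(k)}).\tag{16}$$

For $k\ge L$, put $\omega_k=\min(\omega,1/\log k)$. Apply Lemma 10 with
$$w=(1-\delta)\omega_k\sqrt{p/k},\qquad\theta=-(1-\delta).$$
By (16), no index of $F^{(k)}$ is counted in $X$. So $X\le k'-k\le C\Delta_k$. There are at most $8^{\Delta_k}$ choices of $M$, and $\Delta_k\le1+o(\omega_k\sqrt k)$. Since $\kappa(k_0/k)\ge\kappa(\infty)>0$, Markov's inequality gives
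$$\Pr(\Omega,\ \tilde K=k)\le C\exp\big(-(1-3\delta)\lambda\omega_k\sqrt k\big)\qquad(k\ge L).\tag{17}$$

*Proof of (a).* Here $\omega\to\infty$. Take $L=\min(\sqrt\omega,\log n)$. The sum of (17) over $k\ge L$ tends to zero.

Let $1\le k<L$. Then $M=[k]$ and $V_k\le ky_k^2$, so (16) implies
$$\sum_{i\in F^{(k)}}V_kY_i(k)^2\ge\omega^2/4 .$$
Each $Y_i(l)^2-1/V_l$ is a martingale. Stop the one belonging to $i_l$ at level $\max(l^-,k)$. Given $\mathcal G_\infty$, the displayed sum then has expectation at most
$$V_k\sum_{i\in F_0}Y_i(\infty)^2+\sum_{l=1}^{k_0}\frac{V_k}{V_{\max(l^-,k)}}\le CL,$$
by (3), Lemma 2 and $p>1$. Thus $\Pr(\Omega,\ 1\le\tilde K<L)\le CL^2/\omega^2\to0$. Proposition 8 gives $K=0$ w.h.p.

*Proof of (b).* Now $\omega\to0$, so $K=\tilde K$ on $\Omega$. Put $\bar\omega=\omega+n^{-\epsilon}$ and $L=\min(\bar\omega^{-1/2},\log n)$.

Suppose $K<L$. By Lemma 9 there is a stage $j\in[L,2L]$, and an index is deleted there. So some $i\in F^{(2j)}$ has $\sqrt{V_j}|Y_i(j)|\le C\bar\omega/\sqrt j$. By the density bound in Lemma 7, this happens for some such $j$ with probability $O(\bar\omega L^{3/2})=o(1)$.

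*Proof of (c), upper bound.* Take $L=\min(R,\log n)$. The sum of (17) over $k\ge(1+5\delta)^2C_\beta R\log^2R$ is at most
$$R^{\,1-(1-3\delta)(1+5\delta)+o(1)}+o(1)=o(1).$$
In particular $K<k_1$ w.h.p., so the missed set is $[K]$. By Lemma 2 these are the $K$ smallest entries on $S$.

*Proof of (c), lower bound.* Put
$$k_*=\lfloor(1-5\delta)^2C_\beta R\log^2R\rfloor,\qquad\mathcal I=[(1-\delta)k_*,\,k_*].$$
Then $k_*=o(k_1)$. For $k\in\mathcal I$, apply Lemma 10 with
$$M=[k],\qquad k'=k+2,\qquad w=(1+\delta)\omega\sqrt{p/k},\qquad\theta=\omega^{-1/2},$$
and call the resulting variable $X_k$. It is $\mathcal G_k$-measurable. By (5) and Lemma 3, on $\Omega$ the process halts at any stage $k\in\mathcal I$ with $X_k=0$.

Given $\mathcal G_{k+1}$, the variable $X_k$ is a sum of independent indicators with means $h_i=h_i(k+1)=O(\omega)$. Therefore
$$\mathbb E\big[(1+\theta)^{X_k}\mid\mathcal G_{k+1}\big]=\exp\Big((1+o(1))\,\theta\sum_ih_i\Big).$$
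The event $\mathcal N_{k+2}$ belongs to $\mathcal G_{k+1}$. By (12) and Markov's inequality, the probability that it holds while $\sum_ih_i>(1+2\delta)\lambda\omega\sqrt k$ is at most $\exp(-R^{1/4})$. So w.h.p., for every $k\in\mathcal I$, the event $\mathcal N_{k+2}$ implies
$$\Pr(X_k=0\mid\mathcal G_{k+1})=\prod_i(1-h_i)\ge R^{-1+\delta}.\tag{18}$$

Next we show that the stages can be predicted. At a stage $j\in[L,2k_*]$, the comparison at count $l$ is between $|x_l^+|$ and the $l$th largest $|x_i^+|$ on $F^{(j)}$. Replace these numbers by $\omega y_l$ and $V_j|Y_i(j)|$ respectively. Let $\psi(j)$ be the count at which this idealized iteration ends. It is defined whether or not $j$ is a stage, and it is $\mathcal G_j$-measurable.

After multiplication by $\sqrt{n'}$, the true numbers are within $2n^{-\epsilon}y_j$ of their replacements. By Lemma 7, the probability that some $V_j|Y_i(j)|$ lies within $4n^{-\epsilon}y_j$ of some $\omega y_l$ is $O(k_*^3n^{-\epsilon})=o(1)$. So w.h.p. each iteration starting at such a stage $j$ ends at $\psi(j)$.

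Let $j_0$ be the first stage not exceeding $2k_*$. Call $k\in\mathcal I$ a *trial* if $j_0$ exists and exceeds $k_*+1$, the $\psi$-orbit of $j_0$ contains $k$, and (18) holds. Whether $k$ is a trial is $\mathcal G_{k+1}$-measurable. By successive conditioning, the probability that there are at least $R$ trials, all with $X_k>0$, is at most
$$(1-R^{-1+\delta})^R=o(1).$$

Suppose now that $K<(1-\delta)k_*$, outside the exceptional events above. By Lemma 9, $j_0>k_*+1$ and $\mathcal N_{k+2}$ holds for every $k\in\mathcal I$. So the trials are exactly the stages in $\mathcal I$. By the same lemma, consecutive stages there differ by $O(\log R)$, so there are more than $R$ trials. The process halts at none of them, so all have $X_k>0$. Hence $K\ge(1-\delta)k_*$ w.h.p. Letting $\delta\to0$ completes the proof. ∎

For $\beta>2$ the neighborhood of the origin is emptied while a fixed fraction of the missed entries remains.

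**Theorem 12.** *Assume (1) and $\beta>2$, and fix $\delta>0$. If $R\mu\le n^{-\delta}$, then w.h.p. $K=0$. If $R\mu\ge n^\delta$, then w.h.p. $K\ge ck_0$, where $c>0$ depends only on $\beta$. Thus the threshold is $n=(N^2\mu)^{1/3+o(1)}$.*

*Proof.* In the first case $m\le\omega^2/\Lambda$, and Lemma 4 applies at $t=0$.

In the second case, use (11) to fix $v$ with $\kappa(v)<0$, and put $k=\lfloor k_0/v\rfloor$. Then $\omega^2\le k^{1-\delta}$. Apply Lemma 10 with $M=[k]$, $\theta=1$ and $w=k^{-3/4}$. Since $2^X\ge1$, it gives
$$\Pr(\mathcal N_{k'}\mid\mathcal G_\infty)\le\exp(-ck^{1/4}).$$
By Lemma 9, $\tilde K>k'$ w.h.p. Proposition 8 then gives $K=\tilde K$. ∎

**Remark 13.** Theorem 11(a) holds in the presence of spurious fixed points. Suppose $\omega^2=o(m)$. W.h.p. a positive fraction of the indices outside $S$ satisfy $|(Gx_D)_i|\ge\|x_D\|/\sqrt n$. By Lemma 3, any $m$ of them together with $B$ form a fixed support of the algorithm. The trajectory from the least squares start avoids all of these.

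**Remark 14.** For Bernoulli sparse vectors, the representation $x^0=\nu(x+\sigma\xi)$ shows that $T_0=S$ w.h.p. once $n\ge Cs\log N$. So under strong undersampling Gaussian sparse vectors are polynomially harder for NST+HT+FB than Bernoulli ones. The experiments in [11] use $n=N/2$, where $R$ is small and this effect cannot appear.

**Remark 15.** A lower bound on $\mu$ is needed in (1), since for $\mu\le n^{-\epsilon}$ the first thresholding already succeeds. The upper bound comes from the error estimates, and we do not know whether Theorem 11 extends to all $s\le n^{1-\epsilon}$. The critical case $\beta=2$ also remains open.
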